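# Optimal Maximally Recoverable Databases for Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private information retrieval (PIR) from files stored separately with a linear maximally recoverable locally repairable code (MR-LRC). The code has dimension $k$ and $g$ local groups of locality $r$, and each group is a server. MR-LRCs with equal parameters correct the same erasures. We ask which of them allows the highest download rate, over all single-round zero-error schemes, linear or not.

For $t\ge2$ colluding servers and a number of files tending to infinity, we find the optimal rate for all parameters and show that the known MR-LRCs based on linearized Reed–Solomon codes attain it. The optimum is positive exactly when $k+rt\le gr$. In that range it exceeds the previously known rate whenever $r,k\ge2$.

Without collusion, we find for every number of files both the capacity of those codes and the largest capacity of any linear MR-LRC. The latter is attained over sufficiently large fields. With at least two files, the two differ exactly when $r\nmid k$ and $r<k<(g-1)r$.

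## 1 Introduction

Private information retrieval [6] allows a user to download one of $m$ files while hiding its index from the servers. The *rate* of a scheme is the file size divided by the download, and the *capacity* is the supremum of the achievable rates. For a $[g,k]$ MDS storage code and no collusion, the capacity is $(1+k/g+\dots+(k/g)^{m-1})^{-1}$ [1]. Against $t$ colluding servers, Reed–Solomon storage allows the rate $(g-k-t+1)/g$ [9]. The capacity formula conjectured in [9] is false for finite $m$ [22]. For $k,t\ge2$, matching converses have been given for restricted classes of linear schemes [13, 23].

Large storage systems use locally repairable codes, and the maximally recoverable ones [4, 10] correct every erasure pattern that their locality permits. Martínez-Peñas [19] initiated PIR from MR-LRC databases in which each of the $g$ local groups is a server. Put $N=gr$. For the MR-LRCs of [20], built from linearized Reed–Solomon (LRS) codes [18], he obtained the rate

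$$\frac{N-k-rt+1}{N},\qquad\text{provided that } k+rt\le N. \tag{1}$$

No converse is given there. In particular, it was not known whether PIR gives any reason to prefer one MR-LRC to another.

In this work, we determine the best MR-LRCs for PIR. Write $k=\kappa r+\rho$ with $0\le\rho<r$. If $k+rt>N$, put $R_t^*=0$. Otherwise define $R_t^*$ by

$$\frac1{R_t^*}=\frac gk\left(\frac{(r-\rho)\kappa}{g-\kappa-t+1}+\frac{\rho(\kappa+1)}{g-\kappa-t}\right), \tag{2}$$

where the last term is omitted if $\rho=0$. The LRS-based codes achieve $R_t^*$ for every $m$. **For $t\ge2$ and $m\to\infty$, no scheme for any linear MR-LRC does better** (Theorem 1). Thus the restriction in (1) is necessary for a positive asymptotic rate, but the rate (1) can be improved, by a factor of $r$ when $k+rt=N$.

The main case is $r\nmid k$. Since a file occupies the equivalent of $k/r$ servers, one might expect the optimum to be $(g-k/r-t+1)/g$. When $k+rt\le N$, the value $R_t^*$ is strictly smaller. It is the rate obtained by dividing each file between Reed–Solomon codes of dimensions $\kappa$ and $\kappa+1$.

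**For $t=1$ this loss can be reduced, and LRS codes are no longer optimal in general** (Theorem 2). For every $m$, their download cost interpolates the MDS formula between integer values of $k/r$. The optimal cost interpolates the same formula on a larger set $\Sigma_g$. For $g\ge4$, this set consists of an interval and two sequences converging to its endpoints. The optimal codes are obtained by an existence argument over large fields.

The closest work on the non-colluding case is [16, 17]. There each server holds one symbol of each codeword, and suitable families of information sets are shown to give the MDS capacity. Section 5 extends that approach to servers holding $r$ symbols, where information sets have to be replaced by tensor versions. Schemes with fractional storage per server also appear in the study of storage–download tradeoffs; see [11]. The set $\Sigma_g$ was found in [15] as the set of scalars that are sums of $g$ orthogonal projections.

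Section 2 fixes the model. Section 3 gives a scheme for LRS codes, and Section 4 proves its asymptotic optimality under collusion. Section 5 treats non-colluding servers, and Section 6 lists what remains open.

## 2 PIR capacity of MR-LRC databases

Let $\mathbb F$ be a finite field, $[g]=\{1,\dots,g\}$, $1\le k\le N=gr$ and $1\le t\le g$. Entropies are in base $|\mathbb F|$.

**Definition 1 ([4, 10]).** A $k$-dimensional linear code is an *MR-LRC* with $(r,\delta)$ localities if its coordinates are partitioned into $g$ groups of size $r+\delta-1$ such that:

1. its restriction to each group has distance at least $\delta$;
2. keeping any $r$ coordinates of each group leaves an $[N,k]$ MDS code.

Any $r$ symbols of a group determine the others. We therefore identify an MR-LRC with one of these remaining MDS codes, $\mathcal C\subseteq(\mathbb F^r)^g$.

More generally, a *block code* is a subspace $\mathcal C\subseteq V_1\oplus\dots\oplus V_g$, with projections $\pi_j$ to the blocks $V_j$. Its length is $\sum_j\dim V_j$. Direct sums are taken block by block. Two block codes are *equivalent* if they differ by isomorphisms of the individual blocks. For an MR-LRC,

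$$\dim\{(\pi_jc)_{j\in J}: c\in\mathcal C\}=\min\{k,r|J|\}\qquad\text{for all }J\subseteq[g]. \tag{3}$$

The encoded files $W^1,\dots,W^m$ are independent and uniform on $\mathcal C^b$, where the folding parameter $b$ is arbitrary. Server $j$ stores $Z_j=(\pi_jW^\ell)_{\ell\in[m]}$.

**Definition 2.** A *$t$-private scheme* specifies, for each $\theta\in[m]$, finitely valued random queries $Q^\theta=(Q^\theta_1,\dots,Q_g^\theta)$, independent of the files, such that:

1. the response $A_j^\theta$ is a fixed function of $Q_j^\theta$ and $Z_j$;
2. $W^\theta$ is determined by $Q^\theta$ and $A^\theta$;
3. for $|T|\le t$, the law of $Q_T^\theta$ does not depend on $\theta$.

Put $D_j=H(A_j^\theta\mid Q_j^\theta)$, which does not depend on $\theta$, and $D=\sum_jD_j$. The rate is $bk/D$, and $\operatorname{Cap}_{t,m}(\mathcal C)$ is the supremum of all rates.

This includes the schemes of [19]. Our own schemes download a fixed number of symbols, so all results also hold if $D$ counts symbols.

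Equivalent codes have equal capacities. Schemes for the summands of a direct sum can be repeated to reach a common $b$ and then run independently. Their costs $D/b$ add.

For a subcode $U\subseteq\mathcal C$, we write $W/U$ for the classes modulo $U$ of all $bm$ stored codewords. Given $W/U$, these codewords are independent and uniform on cosets of $U$.

## 3 A PIR scheme for LRS-based MR-LRCs

Let $q>\max\{g,r+\delta-3\}$ be a prime power and $\mathbb F=\mathbb F_{q^r}$. Fix a primitive element $\gamma$ and a basis $\beta_1,\dots,\beta_r$ of $\mathbb F$ over $\mathbb F_q$. Put $a_j=\gamma^{j-1}$ and $\mathcal N_i(a)=a^{1+q+\dots+q^{i-1}}$, with $\mathcal N_0(a)=1$.

The LRS code $\mathcal C_{\rm LRS}$ encodes $(F_0,\dots,F_{k-1})\in\mathbb F^k$ into the word whose $j$th block is

$$\sum_{i<k}F_i\,\mathcal N_i(a_j)\,\big(\beta_1^{q^i},\dots,\beta_r^{q^i}\big).$$

Encoding each block with an $[r+\delta-1,r]$ MDS code over $\mathbb F_q$ gives an MR-LRC [20, Th. 2], which as a block code is equivalent to $\mathcal C_{\rm LRS}$.

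The next lemma expresses the standard fact that $x^r$ is central in the skew polynomial ring underlying these codes (see, e.g., [5]).

**Lemma 3.** *$\mathcal C_{\rm LRS}$ is equivalent to the direct sum of $\rho$ Reed–Solomon codes $[g,\kappa+1]$ and $r-\rho$ Reed–Solomon codes $[g,\kappa]$.*

*Proof.* The norms $\lambda_j=\mathcal N_r(a_j)$ are distinct, because $\mathcal N_r(\gamma)$ generates $\mathbb F_q^*$ and $g<q$. For $i=u+rv$ with $0\le u<r$, we have $\mathcal N_i(a_j)=\lambda_j^v\mathcal N_u(a_j)$ and $\beta_l^{q^i}=\beta_l^{q^u}$. So the $j$th block equals

$$\big(f_0(\lambda_j),\dots,f_{r-1}(\lambda_j)\big)M_j,\qquad f_u(y)=\sum_vF_{u+rv}y^v,\qquad M_j=\big(\mathcal N_u(a_j)\beta_l^{q^u}\big)_{u,l}.$$

Up to nonzero row factors, $M_j$ is the Moore matrix of a basis, so it is invertible. The $f_u$ range independently over the polynomials of degree less than $\kappa+1$ for $u<\rho$, and less than $\kappa$ for $u\ge\rho$. ∎

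Thus each server can expose Reed–Solomon codewords by a local change of basis.

**Corollary 4.** *For all $t$ and $m$, $\operatorname{Cap}_{t,m}(\mathcal C_{\rm LRS})\ge R_t^*$.*

*Proof.* For a $[g,k']$ Reed–Solomon code with $1\le k'\le g-t$, the scheme of [9] is $t$-private and has $D/b\le k'g/(g-k'-t+1)$, for every $m$. If $k+rt\le N$, it applies to every nonzero summand in Lemma 3. Adding the costs gives (2). ∎

To compare with (1), assume $k+rt\le N$. If $\rho=0$, then $R_t^*=(N-k-rt+r)/N$. If $\rho>0$, then $R_t^*\ge(N-k-rt+\rho)/N$, strictly when $\kappa\ge1$. Hence $R_t^*$ exceeds (1) whenever $r,k\ge2$.

## 4 Optimality with colluding servers

Fix a $t$-private scheme and put $\nu=\lfloor\sqrt m\rfloor$. We first bound what certain sets of responses reveal about the requested file. We then apply this bound twice, once to the code and once to a subcode.

### 4.1 Responses that reveal almost nothing

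Call $I\subseteq[g]$ *free* for a subcode $U$ if the map $U\to\bigoplus_{j\in I}\pi_jU$ is onto. In that case the $Z_j$, $j\in I$, are independent given $W/U$. They remain independent if any set of files is also given.

The following proof takes conditionally independent copies of the queries, a device familiar from [24].

**Lemma 5.** *Let $I$ be free for $U$, and let $T\subseteq[g]\setminus I$ satisfy $|T|\le t-1$. Then*

$$\frac1{\nu^2}\sum_{\theta=1}^{\nu^2}I\big(W^\theta;A^\theta_{I\cup T}\mid Q^\theta,W/U\big)\le\frac D\nu .$$

*Proof.* We condition on $W/U$ throughout. Partition $[\nu^2]$ into $\nu$ sets of size $\nu$, and let $\Theta$ be one of them.

Draw $Q_T$ from its law, which is the same for all requests. For each $\theta\in\Theta$, independently complete it to a query $Q^\theta$, using the conditional law given $Q_T$. Let $\mathbf Q$ collect these queries. The servers in $T$ give the same response $A_T$ in all $\nu$ retrievals. For $j\in I$, put $\mathbf Q_j=(Q_j^\theta)_{\theta\in\Theta}$ and $Y_j=(A_j^\theta)_{\theta\in\Theta}$.

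The files are independent, so

$$\begin{aligned}\sum_{\theta\in\Theta}I(W^\theta;A^\theta_{I\cup T}\mid Q^\theta)&\le I(W^\Theta;A_T,Y_I\mid\mathbf Q)\\&\le\sum_{j\in T}D_j+I(W^\Theta;Y_I\mid\mathbf Q)\\&=\sum_{j\in T}D_j+\sum_{j\in I}I(W^\Theta;Y_j\mid\mathbf Q_j).\end{aligned} \tag{4}$$

The equality holds because the $Y_j$, $j\in I$, are independent given $\mathbf Q$, both with and without conditioning on $W^\Theta$.

Since $|T\cup\{j\}|\le t$, the law of $Q_j^\theta$ given $Q_T$ does not depend on $\theta$. Hence the joint law of the files, $\mathbf Q_j$ and $Y_j$ is the same for all $\Theta$. As the $W^\Theta$ are independent,

$$\sum_\Theta I(W^\Theta;Y_j\mid\mathbf Q_j)\le H(Y_j\mid\mathbf Q_j)\le\nu D_j .$$

Summing (4) over the $\nu$ sets $\Theta$ gives a total of at most $\nu D$. ∎

### 4.2 The converse

**Theorem 1.** *Let $t\ge2$. Every linear MR-LRC $\mathcal C$, over any finite field, satisfies*

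$$\operatorname{Cap}_{t,m}(\mathcal C)\le R_t^*+\frac{r+2}{\lfloor\sqrt m\rfloor}.$$

*Consequently, as $m\to\infty$, the largest capacity of a linear MR-LRC tends to $R_t^*$, and so does the capacity of $\mathcal C_{\rm LRS}$.*

*Proof.* Let $\theta$ be uniform on $[\nu^2]$. All entropies below are conditioned on $(\theta,Q^\theta)$, and we write $A=A^\theta$. Put $\varepsilon=D/\nu$ and $c=g-\kappa-t+1$.

By (3), any set of at most $\kappa$ servers is free for $\mathcal C$. Lemma 5 gives

$$I(W^\theta;A_P)\le\varepsilon\qquad\text{whenever }|P|\le\kappa+t-1. \tag{5}$$

If $c\le0$, take $P=[g]$. Then $bk\le\varepsilon$, so the rate is at most $1/\nu$.

If $c\ge1$ and $\rho=0$, then $bk\le\varepsilon+\sum_{j\notin P}D_j$ for every $P$ of size $g-c$. Averaging over $P$ bounds the rate by $c/g+1/\nu=R^*_t+1/\nu$.

From now on, assume $c\ge1$ and $\rho>0$.

**Step 1, A subcode with a larger free set.** Let $P_0\subseteq[g]$ have size $\kappa+1$. For $i\in P_0$, let $U_i$ consist of the codewords vanishing on $P_0\setminus\{i\}$. By (3), $\dim U_i=\rho$, and the projection of $\mathcal C$ to $P_0$ is injective. Therefore $U=\sum_{i\in P_0}U_i$ projects isomorphically onto $\bigoplus_{i\in P_0}\pi_iU_i$. So $\dim U=(\kappa+1)\rho$, and $P_0$ is free for $U$. Lemma 5 gives

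$$I(W^\theta;A_{P'}\mid W/U)\le\varepsilon\qquad\text{whenever }P_0\subseteq P'\text{ and }|P'|\le\kappa+t. \tag{6}$$

If $c=1$, take $P'=[g]$. Then $b(\kappa+1)\rho\le\varepsilon$. Since $k<(\kappa+1)r$, the rate is at most $r/\nu$. We may therefore assume $c\ge2$.

**Step 2, Some response carries much of the subcode.** Fix $P$ of size $\kappa+t-1=g-c$. *Because $t\ge2$, we can choose $P_0$ inside $P$.* Then (6) applies, with one and the same $U$, to $P'=P\cup\{j\}$ for every $j\notin P$.

For $i\notin P$, put $d_i=H(A_i\mid A_P,W/U)$. For any $j\notin P$, decodability and (6) give

$$b(\kappa+1)\rho=I(W^\theta;A\mid W/U)\le\varepsilon+\sum_{i\notin P\cup\{j\}}d_i .$$

The sum has $c-1$ terms. Hence some $i\notin P$ satisfies

$$d_i\ge\frac{b(\kappa+1)\rho}{c-1}-\varepsilon. \tag{7}$$

**Step 3, That part of the response is interference.** For this $i$, apply (6) to $P\cup\{i\}$:

$$H(A_i\mid A_P,W^\theta,W/U)=d_i-I(W^\theta;A_i\mid A_P,W/U)\ge d_i-\varepsilon .$$

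Together with (5), this yields

$$\begin{aligned}bk=I(W^\theta;A)&\le\varepsilon+H(A_{[g]\setminus P}\mid A_P)-H(A_{[g]\setminus P}\mid A_P,W^\theta)\\&\le2\varepsilon+\sum_{j\notin P}D_j-d_i.\end{aligned}$$

Insert (7) and average over $P$ to obtain

$$\Big(\frac cg+\frac3\nu\Big)D\ge bK,\qquad K=k+\frac{(\kappa+1)\rho}{c-1}.$$

Since $k=(r-\rho)\kappa+\rho(\kappa+1)$, formula (2) reads $R_t^*=ck/(gK)$. Hence $bk/D\le R_t^*+3/\nu$. The last assertion of the theorem follows from Corollary 4. ∎

For $r=1$, this is the many-files limit of the formula conjectured in [9]. Steps 1–3 account for the additional loss when $r\nmid k$. For $t=1$ the set $P$ is too small to contain $P_0$, and we now show that the conclusion then fails.

## 5 Optimality with non-colluding servers

Throughout this section, $t=1$. We use the function

$$f(x)=x\Big(1+\frac xg+\dots+\Big(\frac xg\Big)^{m-1}\Big),\qquad 0\le x\le g.$$

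For a closed set $S\subseteq[0,g]$ containing $0$ and $g$, let $f_S$ agree with $f$ on $S$ and be affine across each gap of $S$. Both $f$ and $f_S$ are convex.

### 5.1 Balanced codes and their slopes

For a subcode $U$ of a block code, put $w(U)=\sum_j\dim\pi_jU$.

**Definition 6.** Let $\mathcal C$ have positive length $L$, and put $\mu=\dim\mathcal C/L$. The *slope* of $\mathcal C$ is $g\mu$. We call $\mathcal C$ *balanced* if $\dim U\le\mu\,w(U)$ for every subcode $U$.

Equivalently, $\dim(\mathcal C\cap B)\le\mu\dim B$ for all $B=\bigoplus_jB_j$ with $B_j\subseteq V_j$. To pass between the two forms, take $U=\mathcal C\cap B$ or $B_j=\pi_jU$. This is semistability for a star quiver [14]. For blocks of dimension one, it is the generalized Hamming weight condition of [16], and MDS codes satisfy it.

For $g\ge4$, define

$$\lambda=\frac{g-\sqrt{g^2-4g}}2,\qquad\psi(x)=\frac{g-x}{g-x-1},\qquad x_0=0,\quad x_1=1,\quad x_{i+2}=\psi(x_i).$$

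The map $\psi$ is increasing on $[0,\lambda]$, and $\lambda\le2$ is its smallest fixed point. Since $x_0<x_1<x_2=g/(g-1)<\lambda$, the $x_i$ increase to $\lambda$. Put

$$\Sigma_g=\{x_i:i\ge0\}\cup[\lambda,g-\lambda]\cup\{g-x_i:i\ge0\}.$$

Also put $\Sigma_1=\{0,1\}$, $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. In all cases $\Sigma_g$ contains $0,1,\dots,g$.

The next proof uses the reflections of [3], as does [15].

**Lemma 7.**

1. *Over any field, the slope of a balanced code lies in $\Sigma_g$.*
2. *Over an algebraically closed field, $(k,r)$ is a sum of pairs $(k',r')$, for each of which there is a balanced code of dimension $k'$ with $g$ blocks of dimension $r'$. The slopes $k'/r'$ equal $k/r$ if $k/r\in\Sigma_g$. Otherwise they are endpoints of the gap containing $k/r$.*

*Proof.* Let $\mathcal C$ be balanced, of length $L$, dimension $k_0=\mu L$ and slope $x$. If $k_0>0$, taking $U=\mathcal C$ shows that every $\pi_j$ is onto. Thus $L\le gk_0$ and $x\ge1$. We use two operations.

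*Duality.* For every $B=\bigoplus_jB_j$,

$$\dim(\mathcal C^\perp\cap B^\perp)=L-k_0-\dim B+\dim(\mathcal C\cap B)\le(1-\mu)\dim B^\perp .$$

So $\mathcal C^\perp$ is balanced, of slope $g-x$.

*Complementation.* Suppose $x>1$. Let $K_j=\mathcal C\cap\ker\pi_j$, and consider the restriction map $\mathcal C^*\to\bigoplus_jK_j^*$. Its target has dimension $(g-1/\mu)k_0>0$. For $U\subseteq\mathcal C$, the image of $U^\perp\subseteq\mathcal C^*$ in $K_j^*$ has dimension $\dim K_j-\dim U+\dim\pi_jU$. These dimensions add up to

$$(g-1/\mu)k_0-g\dim U+w(U)\ge(g-1/\mu)\dim U^\perp .$$

So the map is injective, and its image is balanced, of slope $x/(x-1)$.

We prove item 1. No slope lies in $(0,1)$. None lies in $(1,g/(g-1))$, since the complement would have slope greater than $g$. With duality, this settles $g\le3$.

For $g\ge4$, complementation followed by duality sends a slope $y>1$ to $\psi^{-1}(y)$. It therefore maps $(x_{i+2},x_{i+3})$ into $(x_i,x_{i+1})$. By induction, these intervals contain no slope, and duality excludes their mirror images.

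We prove item 2. Start from the zero code and the repetition code, with pairs $(k_0,r_0)=(0,1)$ and $(k_1,r_1)=(1,1)$. Duality followed by complementation gives balanced codes of slope $x_i$, with

$$(k_{i+2},r_{i+2})=\big(gr_i-k_i,\ (g-1)r_i-k_i\big).$$

This linear recursion has determinant $1$. Also $k_{i+1}r_i-k_ir_{i+1}=1$ for $i=0,1$, and hence for all $i$. So every integer pair with slope in $[x_i,x_{i+1}]$ is a nonnegative integer combination of $(k_i,r_i)$ and $(k_{i+1},r_{i+1})$. Duality covers the mirror images. For $g\le3$, the pairs $(0,1)$, $(1,1)$, $(g,g-1)$ (the last for $g\ge2$) and their duals suffice.

It remains to treat $k/r\in[\lambda,g-\lambda]$, which means $k^2\le gr(k-r)$. We show that a generic $k\times N$ matrix $(G_1|\cdots|G_g)$ generates a balanced code of dimension $k$.

Fix $1\le u\le k$ and integers $0\le s_j\le\min\{u,r\}$ with $\sum_js_j<gur/k$. For a fixed $u$-dimensional space $U$ of messages, the conditions $\dim UG_j\le s_j$ have codimension $\sum_j\varphi(s_j)$, where $\varphi(s)=(u-s)(r-s)$. This function is convex and strictly decreasing on $[0,\min\{u,r\}]$, an interval containing $ur/k$. Therefore

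$$\sum_j\varphi(s_j)>g\,\varphi(ur/k)=u(k-u)\,\frac{gr(k-r)}{k^2}\ge u(k-u).$$

The spaces $U$ form a variety of dimension $u(k-u)$, so a generic matrix admits no such $U$. There are finitely many choices of $u$ and the $s_j$. Hence, generically, $\sum_j\dim UG_j\ge(N/k)\dim U$ for all $U$, as required. ∎

### 5.2 A lower bound on the download

We need the entropy form of the discrete Brascamp–Lieb inequality. We include a proof, following the method of [2, 7].

**Lemma 8.** *Let $E$ be a finite vector space with linear maps $\pi_1,\dots,\pi_g$. Let $p_j\ge0$ satisfy $\dim U\le\sum_jp_j\dim\pi_jU$ for all subspaces $U$. Then $H(X)\le\sum_jp_jH(\pi_jX)$ for every random variable $X$ with values in a power $E^M$.*

*Proof.* By the chain rule, it suffices to take $M=1$. We use induction on $\dim E$, the case $E=0$ being trivial. The admissible vectors $p$ form a polyhedron in the nonnegative orthant. Each of them dominates a convex combination of vertices, so we may assume that $p$ is a vertex.

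Suppose that some $U\ne0,E$ gives equality. Then $p$ is admissible for $U$, and also for $E/U$ with its maps to $\pi_jE/\pi_jU$. By induction,

$$H(X)=H(X+U)+H(X\mid X+U)\le\sum_jp_j\big(H(\pi_jX+\pi_jU)+H(\pi_jX\mid X+U)\big).$$

The $j$th bracket is at most $H(\pi_jX)$.

Otherwise, at least $g-1$ of the constraints $p_j\ge0$ are tight, so exactly one $p_j$ is nonzero. Taking $U=\ker\pi_j$ and $U=E$ shows that $\pi_j$ is injective and $p_j\ge1$. The claim follows. ∎

Consider a chain of subcodes $0=U_0\subsetneq\dots\subsetneq U_s=\mathcal C$. Put

$$k_i=\dim U_i-\dim U_{i-1},\qquad N_i=w(U_i)-w(U_{i-1}),\qquad\mu_i=k_i/N_i.$$

Call the chain *balanced* if $\mu_1\ge\dots\ge\mu_s$ and each $U_i/U_{i-1}$ embeds as a balanced code in $\bigoplus_j\pi_jU_i/\pi_jU_{i-1}$.

Such a chain always exists, by the construction of Harder and Narasimhan [12]. Choose $U_i\supsetneq U_{i-1}$ to maximize $\mu_i$. If this maximum were infinite or exceeded $\mu_{i-1}$, then $U_i$ would have been a better choice at the previous step. Maximality also gives $\dim U/U_{i-1}\le\mu_i(w(U)-w(U_{i-1}))$ for $U_{i-1}\subseteq U\subseteq U_i$. This is the required embedding and balance condition.

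The following bound refines the recursion of [1, 17].

**Lemma 9.** *For any balanced chain and any $1$-private scheme,*

$$\frac Db\ge\sum_{i=1}^sk_i(1+\mu_i+\dots+\mu_i^{m-1})=\sum_{i=1}^s\frac{N_i}g\,f(g\mu_i).$$

*Proof.* Put $S_i^\ell=\sum_jH(A_j^\theta\mid Q_j^\theta,W^{[\ell]},W/U_i)$. By privacy, this does not depend on $\theta$. We have $S_0^\ell=S_i^m=0$ and $S_s^0=D$.

Condition on $Q^\theta$, $W^{[\ell]}$ and $W/U_i$. Then $W/U_{i-1}$ is equivalent to a uniform variable $X$ on a power of $U_i/U_{i-1}$. The law of $A_j^\theta$ given $X$ depends only on the $j$th block $\pi_jX$.

For uniform $X$ we have $H(X)=\mu_i\sum_jH(\pi_jX)$. Applying Lemma 8 to the law of $X$ given $A^\theta$, we get

$$I(A^\theta;X)\ge\mu_i\sum_jI(A^\theta;\pi_jX)\ge\mu_i\sum_jI(A_j^\theta;X)=\mu_i(S_i^\ell-S_{i-1}^\ell).$$

By the chain rule, for every $p\le s$,

$$H(A^\theta\mid Q^\theta,W^{[\ell]},W/U_p)\ge\sum_{i\le p}\mu_i(S_i^\ell-S_{i-1}^\ell).$$

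Now take $\theta=\ell+1$. Decodability gives

$$\begin{aligned}S_p^\ell&\ge H(A^\theta\mid Q^\theta,W^{[\ell]},W/U_p)\\&=b\dim U_p+H(A^\theta\mid Q^\theta,W^{[\ell+1]},W/U_p)\\&\ge b\sum_{i\le p}k_i+\sum_{i\le p}\mu_i(S_i^{\ell+1}-S_{i-1}^{\ell+1}).\end{aligned}$$

Since the $\mu_i$ are nonincreasing, each $S_i^{\ell+1}$ has a nonnegative coefficient on the right. Descending induction on $\ell$ yields $S_p^\ell\ge b\sum_{i\le p}k_i(1+\dots+\mu_i^{m-\ell-1})$. Take $\ell=0$ and $p=s$. ∎

### 5.3 A scheme from tensor information sets

Let $\mathcal C$ have generator matrix $(G_1|\cdots|G_g)$, with $G_j\in\mathbb F^{k\times r}$ and $0<k<N$.

**Definition 10.** A *tensor information set* is a family of matrices $E_j\in\mathbb F^{e\times d}$ such that $X\mapsto(E_jXG_j)_j$ is a bijection from $\mathbb F^{d\times k}$ onto $(\mathbb F^{e\times r})^g$.

Necessarily $e/d=k/N$, and each $E_j$ has rank $e$. For a $[g,k]$ MDS code, take $d=g$ and $e=k$, and let $E_j$ select the rows $j,\dots,j+k-1$ modulo $g$.

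**Lemma 11.** *Over an algebraically closed field $\mathbb K$, every balanced code as above has a tensor information set.*

*Proof.* We use the following known criterion. Let $\mathcal X$ be a linear space of square matrices such that $\dim\mathcal X\mathcal U\ge\dim\mathcal U$ for every subspace $\mathcal U$. Then $\mathcal X\otimes\mathbb K^{h\times h}$ contains an invertible matrix for some $h$. This is King's criterion [14] combined with the description of matrix semi-invariants; see [8, Cor. 1.6].

Let $\mathcal X$ consist of the maps $X\mapsto(E_jXG_j)_j$ on $\mathbb K^{N\times k}$, with $E_j\in\mathbb K^{k\times N}$. Source and target both have dimension $Nk$. Given $\mathcal U$, let $U\subseteq\mathbb K^k$ be the span of all rows of its elements. Then

$$\dim\mathcal X\mathcal U=k\sum_j\dim UG_j\ge N\dim U\ge\dim\mathcal U .$$

An invertible element of $\mathcal X\otimes\mathbb K^{h\times h}$ is a tensor information set with $d=Nh$ and $e=kh$. ∎

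**Lemma 12.** *If $\mathcal C$ has a tensor information set over $\mathbb F$, then it has a $1$-private scheme with $D/b\le r f(k/r)$.*

*Proof.* Let $Y=\mathbb F^d$, and let $Y_j$ be the row space of $E_j$. For any space $Z$, a linear map $\phi:Y\otimes Z\to\mathbb F^k$ is determined by the restrictions of $\phi G_j$ to $Y_j\otimes Z$, for $j\in[g]$. Here $\phi G_j$ means $\phi$ followed by multiplication by $G_j$.

Take $Z$ of dimension $(d-e)d^{m-1}$, and put $b=(d-e)d^m$. Identify $\mathbb F^b$ with $Y\otimes Z$. View file $\ell$ as a linear map $\xi^\ell:\mathbb F^b\to\mathbb F^k$, so that server $j$ stores $\xi^\ell G_j$.

Put $\Omega=Y^{\otimes m}\otimes\mathbb F^e$. For a subspace $K\subseteq Y$, let $\Omega_\ell(K)$ be obtained by replacing the $\ell$th factor $Y$ by $K$. Let $\mathcal M_\ell$ be the set of linear maps $\Omega\to\mathbb F^b$ whose kernel is $\Omega_\ell(K)$ for some $K$ of dimension $e$. These maps have rank $e\dim Z$.

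**Step 1, Queries.** Server $j$ receives maps $(Q_{j,1},\dots,Q_{j,m})$. For each $\ell\ne\theta$, independently choose one uniform $Q_\ell\in\mathcal M_\ell$ and send it to all servers. For the requested file, choose independent uniform $\sigma\in GL(Y)$ and $\tau\in GL(\mathbb F^b)$. Let $Q_{j,\theta}$ be uniform among the maps with kernel $\Omega_\theta(\sigma Y_j)$ and image $\tau(Y_j\otimes Z)$.

**Step 2, Responses.** Server $j$ returns the linear map $\sum_\ell(\xi^\ell\circ Q_{j,\ell})G_j:\Omega\to\mathbb F^r$. This map vanishes on $\bigcap_\ell\ker Q_{j,\ell}$, a known space of dimension $e^{m+1}$. So $re(d^m-e^m)$ symbols describe it. With $\mu=e/d=k/N$,

$$\frac Db\le\frac{Ne(d^m-e^m)}{(d-e)d^m}=k\,\frac{1-\mu^m}{1-\mu}=rf(k/r).$$

**Step 3, File reconstruction.** Put $\phi=\sum_{\ell\ne\theta}\xi^\ell\circ Q_\ell$. On $\Omega_\theta(\sigma Y_j)$, the response of server $j$ equals $\phi G_j$. These restrictions determine $\phi$. After subtracting $\phi G_j$, the user knows $\xi^\theta G_j$ on $\tau(Y_j\otimes Z)$ for every $j$. This determines $\xi^\theta$.

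**Proof of privacy.** The subspaces $\sigma Y_j$ and $\tau(Y_j\otimes Z)$ are independent and uniform among subspaces of their dimensions. Hence $Q_{j,\theta}$ is uniform on $\mathcal M_\theta$. The query to server $j$ is therefore uniform on $\mathcal M_1\times\dots\times\mathcal M_m$, whatever $\theta$ is. ∎

The cost $rf(k/r)$ is also achievable when $k=0$ or $k=N$, by downloading nothing or everything.

### 5.4 Summary of capacities

**Theorem 2.** *Let $x=k/r$, $\mathcal Z=\{0,1,\dots,g\}$ and $m\ge1$.*

1. *$\operatorname{Cap}_{1,m}(\mathcal C_{\rm LRS})=x/f_{\mathcal Z}(x)$. This tends to $R_1^*$ as $m\to\infty$.*
2. *Every linear MR-LRC satisfies $\operatorname{Cap}_{1,m}(\mathcal C)\le x/f_{\Sigma_g}(x)$.*
3. *Fix $g,r,\delta,k$ and a prime $p$. Over every sufficiently large finite field of characteristic $p$, some MR-LRC attains this bound for all $m$.*
4. *For $m\ge2$, the bound exceeds the capacity of $\mathcal C_{\rm LRS}$ if and only if $r\nmid k$ and $r<k<N-r$.*

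*Proof.* For item 1, apply Lemma 12 to the summands in Lemma 3. This gives the cost $(r-\rho)f(\kappa)+\rho f(\kappa+1)=rf_{\mathcal Z}(x)$. Adding the nonzero summands one at a time, larger dimensions first, gives a balanced chain. Lemma 9 then shows that this cost is optimal. The limit follows from $f(y)\to gy/(g-y)$ for $y<g$ and $f(g)=mg$.

For item 2, take a balanced chain. By Lemma 7, every $g\mu_i$ lies in $\Sigma_g$. We have $\sum_iN_i\le N$ and $\sum_iN_i\mu_i=k$. Apply Lemma 9 and Jensen's inequality, placing the remaining weight $(N-\sum_iN_i)/g$ at $0$:

$$\frac Db\ge\sum_i\frac{N_i}gf_{\Sigma_g}(g\mu_i)\ge rf_{\Sigma_g}(x).$$

For item 3, decompose $(k,r)$ into pairs $(k',r')$ by Lemma 7, over $\overline{\mathbb F}_p$. Consider a pair with $0<k'<gr'$. By Lemma 11, for suitable $d$ and $e$, the determinant of the map in Definition 10 is a nonzero polynomial over $\mathbb F_p$ in the entries of the $G_j$ and $E_j$. The maximal minors of the generator matrix are also nonzero polynomials. Over a large enough field, each pair is therefore realized by an MDS code with a tensor information set. Pairs with $k'\in\{0,gr'\}$ are realized by trivial codes.

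Let $(G_1|\cdots|G_g)$ generate the direct sum of these codes. By Lemma 12, it has a scheme of cost $\sum r'f(k'/r')=rf_{\Sigma_g}(x)$. All the slopes $k'/r'$ lie in $[\kappa,\kappa+1]$, because $\mathcal Z\subseteq\Sigma_g$. Hence the direct sum satisfies (3).

It remains to make this code maximally recoverable. Let $G_{\rm loc}$ generate an $[r+\delta-1,r]$ MDS code, and consider

$$(G_1P_1G_{\rm loc}\mid\cdots\mid G_gP_gG_{\rm loc}),$$

where the $P_j$ are $r\times r$ matrices of variables. Select $k$ columns, with $n_j\le r$ of them in group $j$. Since any $r$ columns of $G_{\rm loc}$ are independent, a suitable $P_j$ makes those $n_j$ columns arbitrary vectors in the column space of $G_j$.

By (3), for every $J$, the column spaces indexed by $J$ span a space of dimension at least $\sum_{j\in J}n_j$. Rado's theorem on independent transversals [21] says that, under this condition, the $k$ vectors can be chosen independent. So the corresponding minor is a nonzero polynomial in the $P_j$.

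The number and degrees of these minors are bounded in terms of the parameters. Over a large enough field, we can therefore choose invertible $P_j$ making all of them nonzero. The result is an MR-LRC equivalent to the direct sum.

For item 4, note that $f$ is strictly convex when $m\ge2$. Hence $f_{\Sigma_g}(x)<f_{\mathcal Z}(x)$ exactly when $x$ is not an integer and $\Sigma_g$ meets $(\kappa,\kappa+1)$. By the definition of $\Sigma_g$, the latter happens exactly for $1\le\kappa\le g-2$. ∎

### 5.5 Worked example

Take $g=4$, $r=\delta=2$ and $k=3$, so that $N=8$ and $\kappa=\rho=1$. We may use $q=5$. By Lemma 3, the LRS code over $\mathbb F_{25}$ is equivalent to the direct sum of a $[4,2]$ Reed–Solomon code and a $[4,1]$ repetition code.

Against two colluding servers, these summands cost $8$ and $2$ downloaded symbols for every three symbols retrieved. Without collusion they cost $4$ and $4/3$ as $m\to\infty$. Since $x=3/2=x_3$ lies in $\Sigma_4$, some other MR-LRC has asymptotic capacity $1-3/8$ without collusion. The values for $m\to\infty$ are as follows.

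| | Rate of [19] | Capacity of the LRS code | Best linear MR-LRC |
|---|---|---|---|
| $t=1$ | $1/2$ | $9/16$ | $5/8$ |
| $t=2$ | $1/4$ | $3/10$ | $3/10$ |

## 6 Further considerations

### 6.1 Finitely many files

For $t\ge2$, Theorem 1 determines the optimum only up to an additive error of order $r/\sqrt m$. The exact value for fixed $m$ includes, at $r=1$, the finite-$m$ problem for MDS codes studied in [22]. We do not resolve it.

### 6.2 Field sizes

Under collusion, the asymptotically optimal codes are those of [20], so optimality requires no increase in field size. Without collusion, our proof of item 3 of Theorem 2 gives neither an explicit code nor a polynomial bound on the field size. We leave open the construction of such codes over fields as small as those of [20].
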